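# THE FLUX THROUGH A SEMIPERMEABLE MEMBRANE FOR SOBOLEV COEFFICIENTS. SHARP INTEGRABILITY AND APPLICATION TO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar Signorini problem in a smooth bounded domain of $\mathbb R^n$, with a uniformly elliptic, possibly nonsymmetric matrix in $W^{1,p}$, a source in $L^n$ and an obstacle in $W^{2,n}$. For $1\le q<\infty$, the boundary flux belongs to $L^q$ whenever $p\ge\min\{n,q+1\}$. If the ellipticity ratio is unrestricted, this exponent cannot be lowered, even for scalar coefficients, and for $p<2$ the flux may have a singular part. The counterexamples exist in every smooth plane domain and, for $n\ge3$, whenever the membrane contains a flat or spherical piece. For scalar coefficients in the plane, the critical contrast for square integrability of the flux tends to $1$ as $p\downarrow1$, tends to $3+2\sqrt2$ as $p\uparrow2$, and is infinite for $p\ge2$.

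## Introduction

Lovíšek [15, Section 4] controls the equilibrium of a liquid in a plane region enclosed by a semipermeable membrane. One control is a permeability $F$, bounded in $H^1$, and the cost contains the $L^2$ norm of the flux through the membrane. To give the cost a meaning, he asserts that the state belongs to $H^2$. This can fail for his coefficients (Remark 2 below), and a priori the flux is only a measure. We ask how much Sobolev regularity of the coefficient the cost really needs.

For an $L^q$ flux and an arbitrary ellipticity ratio, with the data described in the abstract, the answer is
$$p\ge\min\{n,q+1\}.$$
Thus the space $H^1$ used in [15] is sufficient in the plane and cannot be replaced by any $W^{1,p}$ with $p<2$. In every dimension $n\ge3$ it still makes the flux integrable, but the quadratic cost needs $W^{1,3}$.

For $p>n$ the Signorini problem has a $C^{1,\alpha}$ theory, due to Uraltseva and to Koch, Rüland and Shi; see [13]. The case $p=n$ is close to known results on the Dirichlet problem, namely the second derivative estimates of Miranda and of Cruz-Uribe, Moen and Rodney [6], and the Carleson measure theory of Kenig and Pipher [12] and Bortz, Toro and Zhao [1]. We include it because we need a bound uniform over the controls.

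Our main concern is $p<n$. Here Giova and Passarelli di Napoli [10] proved interior higher differentiability of bounded minimizers under a dimension-free assumption, which is $W^{1,4}$ for quadratic growth. Clop, Faraco, Mateu, Orobitg and Zhong [5] treated plane Beltrami equations with coefficients in $W^{1,p}$, also for $p<2$ close to $2$ in terms of the ellipticity. Qualitative criteria for absolute continuity of elliptic measure are given in [4]. The singular elliptic measures of Caffarelli, Fabes and Kenig [2] and Modica and Mortola [16] come from coefficients oscillating at infinitely many scales along a whole boundary interval. To our knowledge, neither the exponent $q+1$ nor a singular flux for a scalar coefficient in $W^{1,p}$, $1<p<2$, has been obtained before.

Section 1 proves the flux estimate by a Lewy–Stampacchia inequality and a Campanato iteration. Sections 2 and 3 contain the counterexamples. The first uses the sector solution of Piccinini and Spagnolo [17]. The second borrows from David and Mayboroda [7] the idea of obtaining a scalar coefficient from symmetric orthogonal coordinates, glued where they are conformal. Section 4 treats the critical contrast and the control problem.

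## 1. Problem Statement and Main Result

### 1.1. Problem statement.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded $C^\infty$ domain. The membrane $\Gamma$ is a nonempty union of components of $\partial\Omega$, and $\Gamma_0=\partial\Omega\setminus\Gamma$. Given $1\le p<\infty$ and $\kappa,M>0$, we assume

$$\text{(H1)}\quad\begin{cases}1^\circ.& A\xi\cdot\xi\ge\kappa|\xi|^2,\quad |A|\le\kappa^{-1},\quad \kappa\le a_0\le\kappa^{-1};\\ 2^\circ.& A\in W^{1,p}(\Omega;\mathbb R^{n\times n}),\quad\|\nabla A\|_{L^p}\le M;\\ 3^\circ.& \|L\|_{L^n(\Omega)}+\|Z\|_{W^{2,n}(\Omega)}\le M.\end{cases}$$

Put
$$a(v,z)=\int_\Omega (A\nabla v\cdot\nabla z+a_0vz),\qquad \mathcal V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_0\},$$
and $\mathcal K=\{v\in Z+\mathcal V:v\ge Z\text{ on }\Gamma\}$. The state is the unique $u\in\mathcal K$ with
$$a(u,v-u)\ge\int_\Omega L(v-u)\quad\text{for all }v\in\mathcal K.\tag{1.1}$$

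**Definition 1.** The *flux* is the functional
$$\langle\lambda,\varphi\rangle=a(u,\varphi)-\int_\Omega L\varphi,\qquad\varphi\in\mathcal V.$$

By (1.1), it depends only on the trace of $\varphi$ and is nonnegative. Hence it is a finite measure on $\Gamma$. We write $u_D\in Z+H^1_0(\Omega)$ for the solution of the corresponding Dirichlet problem and define its flux $\lambda_D$, a distribution on $\Gamma$, in the same way.

### 1.2. Estimates at the boundary.

Let $z,\varphi\ge0$ belong to $H^1$, and put $\varphi_\delta=(\varphi-z/\delta)^+$ for $\delta>0$. Then
$$a(z,\varphi_\delta)=\delta\,[a(\varphi,\varphi_\delta)-a(\varphi_\delta,\varphi_\delta)]\le C\delta\,a(\varphi,\varphi).\tag{1.2}$$
This also holds when $a_0=0$. It gives a boundary form of the inequality of Lewy and Stampacchia [14].

**Lemma 1.** *If $\lambda_D\in L^1(\Gamma)$, then $0\le\lambda\le\lambda_D^+$.*

*Proof.* The maximum principle gives $z=u-u_D\ge0$. Since $u\pm z\in\mathcal K$, we have $\langle\lambda,z\rangle=0$. Let $\varphi\in\mathcal V$ be smooth and nonnegative. From $0\le\varphi-\varphi_\delta\le z/\delta$ we get
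$$\langle\lambda,\varphi\rangle=\langle\lambda,\varphi_\delta\rangle=\int_\Gamma\lambda_D\varphi_\delta+a(z,\varphi_\delta)\le\int_\Gamma\lambda_D^+\varphi+C\delta .$$
The integral representation of $\lambda_D$ applies to $\varphi_\delta$ by uniformly bounded smooth approximation. Let $\delta\to0$. □

Put $w=u_D-Z$. Since $\nabla Z\in L^s$ for every finite $s$, the De Giorgi–Nash estimate [9, Theorem 8.29] gives
$$\|w\|_{C^{\alpha_0}(\overline\Omega)}\le C,\qquad\alpha_0=\alpha_0(\Omega,\kappa)\in(0,1).\tag{1.3}$$
In particular, $g=L-a_0u_D$ is bounded in $L^n$.

Write $t$ for the last coordinate, $B_r^+$ for half-balls in $\{t>0\}$ and $B_r'$ for their flat parts. We flatten $\Gamma$ by finitely many smooth charts, keeping the same letters. This preserves (H1) up to constants and gives
$$-\operatorname{div}(A\nabla u_D)=g\ \text{ in }B_3^+,\qquad w=0\ \text{ on }B_3'.$$

Fix $x\in B_2'$ and $0<r\le1$. Let $(v)_r$ be the mean of $v$ over $B_r^+(x)$, and let $\|v\|_r=(|v|^2)_r^{1/2}$. Let $s(r)\in\mathbb R$ minimize $\|w-st\|_r$. Define
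$$E(r)=r^{-1}\|w-s(r)t\|_r,\qquad Y(r)=1+|s(r)|+|(\nabla Z)_r|+E(r),$$
$$d(r)=\big(|A-(A)_r|^{2n}\big)_r^{1/(2n)},\qquad b(r)=\big\||g|+|D^2Z|\big\|_{L^n(B_r^+(x))}.$$
Since $b\le C$, the Caccioppoli and Poincaré inequalities give
$$\|\nabla u_D\|_{r/2}\le CY(r).\tag{1.4}$$

**Lemma 2.** *There is $\theta\in(0,1/4)$ such that, for $r_k=\theta^k$ and $0\le j\le k$,*
$$Y(r_k)\le C\Big(Y(r_j)+\sum_{i=j}^{k-1}b(r_i)\Big)\exp\Big(C\sum_{i=j}^{k-1}d(r_i)\Big).$$

*Proof.* We compare the radii $r$ and $\theta r$. All the quantities are invariant under the rescaling $v\mapsto v(x+r\,\cdot)/r$ of $w$ and $Z$, so we take $x=0$, $r=1$.

Put $\bar A=(A)_1$ and $P=(\nabla Z)_1$. Then $\|\nabla Z-P\|_1\le Cb(1)$. Let $z\in H_0^1(B_{1/2}^+)$ solve $\operatorname{div}(\bar A\nabla z)=\operatorname{div}(\bar A\nabla w)$. For $\varphi\in H_0^1(B_{1/2}^+)$,
$$\int\bar A\nabla z\cdot\nabla\varphi=\int\Big((\bar A-A)\nabla u_D\cdot\nabla\varphi-\bar A(\nabla Z-P)\cdot\nabla\varphi+g\varphi\Big).$$
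Choose $\varphi$ with $-\operatorname{div}(\bar A^T\nabla\varphi)=z$. The half-ball is convex, so $\|\varphi\|_{H^2}\le C\|z\|_{L^2}$ by [11, Chapter 3]. This also bounds $\nabla\varphi$ in $L^{2n/(n-1)}$. Hölder's inequality and (1.4) yield
$$\|z\|_{L^2}\le C\big(d(1)Y(1)+b(1)\big).$$

The function $h=w-s(1)t-z$ solves a homogeneous equation with constant coefficients and vanishes on $B'_{1/2}$. Therefore
$$|h-h_t(0)t|\le C\theta^2\|h\|_{L^2(B^+_{1/2})}\quad\text{in }B_\theta^+.$$
Fixing $\theta$ small, we obtain
$$E(\theta)\le\tfrac12E(1)+C\big(d(1)Y(1)+b(1)\big).$$
Also $|s(\theta)-s(1)|\le C_1E(1)$ and $|(\nabla Z)_\theta-P|\le Cb(1)$. Hence $\tilde Y=1+|s|+|(\nabla Z)_r|+2C_1E$, which is comparable to $Y$, satisfies
$$\tilde Y(\theta r)\le(1+Cd(r))\tilde Y(r)+Cb(r).$$
Iteration proves the lemma. □

**Lemma 3.** *Let $1<p\le n$ and $0<\alpha<1$. Suppose that $\|w\|_r\le C_0r^\alpha$ for all $x\in B_2'$ and $r\le1$. Then*
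$$\|\lambda_D\|_{L^q(B_1')}\le C\qquad\text{for }1<q<\frac{p-1}{1-\alpha},$$
*where $C$ depends only on $C_0,\alpha,p,q$, the chart and the constants in* (H1).

*Proof.* The assumption and $\nabla Z\in L^{n/(1-\alpha)}$ give $Y(r)\le Cr^{\alpha-1}$. Since $A$ is bounded, Poincaré's inequality gives
$$d(r)^{2n}\le Cr^{p-n}\int_{B_r^+(x)}|\nabla A|^p .$$
Also $b^{2n}\le Cb^n$. By Fubini's theorem,
$$\int_{B_2'}(d(r)+b(r))^{2n}\,dx\le C(r^{p-1}+r^{n-1})\le Cr^{p-1}.$$
Choose $\varepsilon>0$ with $p-1-2n\varepsilon>q(1-\alpha)$. The sets
$$X_k=\{x\in B_2':d(r_k)+b(r_k)>r_k^\varepsilon\}$$
satisfy $|X_k|\le Cr_k^{p-1-2n\varepsilon}$. Thus almost every $x$ has a least index $j$ such that $x\notin X_k$ for all $k\ge j$. Lemma 2 gives $Y(r_k)\le CY(r_j)$ for $k\ge j$. Consequently $Y^*(x)=\sup_kY(r_k)\le Cr_j^{\alpha-1}$, and
$$\int_{B_2'}(Y^*)^q\le C+C\sum_kr_k^{q(\alpha-1)}|X_k|\le C.$$

Take $\chi\in C_c^\infty(B_{1/2})$ with integral $1$ over $\{t=0\}$. By (1.4),
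$$\big|\langle\lambda_D,r_k^{1-n}\chi((\cdot-x)/r_k)\rangle\big|\le C\|\nabla u_D\|_{r_k/2}+Cb(r_k)\le CY^*(x).$$
So the mollifications of $\lambda_D$ are bounded in $L^q$. Since $q>1$, the assertion follows. □

### 1.3. Main result.

**Theorem 1.** *Assume* (H1), *and let $1\le q<\infty$ and $p\ge\min\{n,q+1\}$. There are $\tilde q>q$ and $C$, depending only on $\Omega,\kappa,M,p,q$, such that $\|\lambda\|_{L^{\tilde q}(\Gamma)}\le C$.*

*Proof.* By Lemma 1 it suffices to estimate $\lambda_D$, and we may assume $p\le n$. If $p\ge q+1$, then $(p-1)/(1-\alpha_0)>q$, so (1.3) and Lemma 3 apply.

Now let $p=n$. Let $\gamma_j$ be the $L^n$ norm of $\nabla A$ on $B^+_{r_j}(x)\setminus B^+_{r_{j+1}}(x)$, so that $\sum\gamma_j^n\le C$. We have
$$d(r_k)^{2n}\le Cr_k^{1-n}\int_{B_{r_k}^+(x)}|\nabla A|\le C\sum_{j\ge k}\theta^{(j-k)(n-1)}\gamma_j .$$
Young's inequality for sequences gives $\sum_kd(r_k)^{2n^2}\le C$. By Hölder's inequality and Lemma 2,
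$$Y(r_k)\le C(1+k)\exp\big(Ck^{1-1/(2n^2)}\big)\le C_\alpha r_k^{\alpha-1}$$
for every $\alpha<1$. Since $\|w\|_r\le CrY(r)$, Lemma 3 applies with $\alpha$ arbitrarily close to $1$. □

## 2. Sharpness of the Exponent (A Single Singular Point)

### 2.1. Statement and reduction to a half-ball.

In Sections 2 and 3 we assume

$$\text{(H2)}\quad\begin{cases}1^\circ.& n=2,\text{ or }\Gamma\text{ contains an open piece of a hyperplane or a sphere};\\ 2^\circ.& A=FI,\quad a_0=F,\quad L=0,\quad Z=1.\end{cases}$$

**Theorem 2.** *Assume* (H2), *and let $1\le q<\infty$ and $1\le p<\min\{n,q+1\}$. There is $K$ such that for every $\varepsilon>0$ some $F$ satisfies*
$$K^{-1}\le F\le K,\qquad\|F-1\|_{W^{1,p}(\Omega)}<\varepsilon,\qquad\lambda\notin L^q(\Gamma).$$
*If $p\ge2$, then $F$ can be taken smooth except at one point of $\Gamma$. If $p<2$, it can be taken so that $\lambda$ charges a compact set of zero surface measure.*

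**Definition 2.** A *model* is a pair $(f,W)$ with the following properties:

1. $f\in W^{1,p}(B_4^+)$ is bounded between two positive constants;
2. $W\in H^1(B_3^+)\cap C(\overline{B_3^+})$ is nonnegative, vanishes on $B_3'$, and satisfies $\operatorname{div}(f\nabla W)\ge0$.

By ((H2), 1°), there is a conformal chart $\Theta$ from a small half-ball onto a neighbourhood in $\Omega$ of a point of $\Gamma$, smooth up to the flat part. For $n=2$ it comes from the Riemann mapping theorem and its boundary regularity. For $n\ge3$ it is a Möbius map. We normalize its conformal factor $J$ by $J(0)=1$.

Take $\chi\in C_c^\infty(B_4)$ with $0\le\chi\le1$ and $\chi=1$ on $B_3$. For small $\rho$ put
$$F(\Theta(\rho x))=1+\chi(x)\big(J(\rho x)^{2-n}f(x)-1\big),\tag{2.1}$$
and $F=1$ elsewhere. Then $\|F-1\|_{W^{1,p}}^p\le C\rho^{n-p}$, which tends to zero when $p<n$. The positive bounds of $F$ do not depend on $\rho$. For $n=2$, the values of $F$ are convex combinations of $1$ and values of $f$. In the coordinates $x\in B_3^+$, the form $\int F\nabla v\cdot\nabla z$ becomes $\rho^{n-2}\int f\nabla v\cdot\nabla z$.

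**Lemma 4.** *Let $F$ be given by* (2.1). *In these coordinates there is $c>0$ such that:*

1. *near every point of $B_2'$ around which $f$ and $W$ are smooth, $\lambda$ has density at least $c\,\partial_tW$;*
2. *if $\operatorname{div}(f\nabla W)=0$, then $\langle\lambda,\varphi\rangle\ge-c\int f\nabla W\cdot\nabla\varphi$ for all $0\le\varphi\in C_c^\infty(B_2)$.*

*Proof.* We have $0\le u_D\le1$. The function $v=1-u_D\in H_0^1(\Omega)$ satisfies $-\operatorname{div}(F\nabla v)=Fu_D\ge0$ and is not identically zero, so it is positive.

For $0\le\varphi\in\mathcal V$, the function $\varphi_\delta=(\varphi-v/\delta)^+$ has the same trace as $\varphi$. By (1.2) without the zero order term,
$$\langle\lambda_D,\varphi\rangle=\int Fu_D\varphi_\delta-\int F\nabla v\cdot\nabla\varphi_\delta\ge-C\delta .$$
Hence $\lambda_D\ge0$. It follows that $u=u_D$ and $\lambda=\lambda_D$.

Let $h_1,h_2$ solve $\operatorname{div}(f\nabla h)=0$ in $B_3^+$ with the boundary values of $v$ and $W$, respectively. Then $0<h_1\le v$ and $W\le h_2$. By the boundary Harnack principle [3], the quotient of a nonnegative solution by a positive one, both vanishing on $B_3'$, is bounded in $B_2^+$. Thus $z=v-cW\ge0$ in $B_2^+$ for some $c>0$. Taking normal derivatives proves 1.

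For 2, use $\varphi_\delta=(\varphi-z/\delta)^+$ in $B_2^+$, extended by zero. Since $\varphi-\varphi_\delta\in H_0^1(B_2^+)$, (1.2) gives
$$\rho^{2-n}\langle\lambda,\varphi\rangle\ge-\int f\nabla v\cdot\nabla\varphi_\delta\ge-c\int f\nabla W\cdot\nabla\varphi-C\delta .$$
Let $\delta\to0$. □

### 2.2. A conducting cusp.

For $K\ge1$ put
$$\alpha_K=\frac4\pi\arctan K^{-1/2}.$$

**Lemma 5** (cf. [17]). *If $\beta>\alpha_K$, there are $\alpha\in(0,\beta)$ and smooth functions $\sigma:[0,\pi]\to[1,K]$ and $\phi$ such that*
$$(\sigma\phi')'+\alpha^2\sigma\phi=0,\qquad\phi>0\text{ on }(0,\pi),\qquad\phi(0)=\phi(\pi)=0,\qquad\phi'(0)>0 .$$

*Proof.* First let $\sigma=K$ on $(\pi/4,3\pi/4)$ and $\sigma=1$ elsewhere. Consider the function symmetric about $\pi/2$ that equals $\sin\alpha_K\vartheta$ on $[0,\pi/4]$ and $K^{-1/2}\cos\alpha_K(\pi/2-\vartheta)$ on $[\pi/4,\pi/2]$. It is a Dirichlet eigenfunction with eigenvalue $\alpha_K^2$. For a close smooth approximation of $\sigma$, its Rayleigh quotient is below $\beta^2$. Take the first eigenpair for that approximation. □

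*Proof of Theorem 2 for $p\ge2$.* Here $n\ge3$. Choose $D$ with $p<D<\min\{n,q+1\}$, and put
$$\mu=\frac{2(D-2)}{n-2}\in(0,2).$$
Choose $\beta\in(0,\mu)$ with $q(1-\beta)>D-1$, and apply Lemma 5 with $K$ large.

Write points as $(x_1,y,t)$ with $y\in\mathbb R^{n-2}$, and let $(r,\vartheta)$ be polar coordinates in the $(x_1,t)$ plane. For a constant $M_0>2$ put
$$G=(r^\mu+|y|^2)^{\beta/\mu},\qquad R=M_0r^\beta-G,\qquad W=R^+\phi(\vartheta).$$
With $\xi=r^\mu/(r^\mu+|y|^2)$ we have $\xi G=r^\beta\xi^{1-\beta/\mu}\le r^\beta$. Therefore
$$(r\partial_r)^2G=\beta\xi G\,\big(\beta\xi+\mu(1-\xi)\big)\le4r^\beta,\qquad\Delta_yG\le2n\,r^{\beta-\mu}.$$
For $r\le4$ it follows that
$$\frac{r^2}{\sigma\phi}\operatorname{div}\big(\sigma\nabla(R\phi)\big)=(r\partial_r)^2R-\alpha^2R+r^2\Delta_yR\ge\big(M_0(\beta^2-\alpha^2)-4-32n\big)r^\beta .$$
Fix $M_0$ so that the right side is positive.

Let $\chi_0\in C_c^\infty([0,\infty))$ take values in $[0,1]$ and equal $1$ on $[0,M_0^{\mu/\beta}]$. Put
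$$f=1+\chi_0(|y|^2r^{-\mu})\,(\sigma(\vartheta)-1).$$
This function is smooth away from the origin. In the open half-space it equals $\sigma$ on a neighbourhood of $\{R\ge0\}$. Hence $\operatorname{div}(f\nabla W)\ge0$.

Both $f-1$ and $W$ are supported in a cusp $|y|\le Cr^{\mu/2}$, whose sections in $y$ have measure $Cr^{D-2}$. There $|\nabla f|\le C/r$ and $|\nabla W|\le Cr^{\beta-1}$. Thus $W\in H^1(B_3^+)$ and
$$\int_{B_4^+}|\nabla f|^p\le C\int_0^4r^{D-1-p}\,dr<\infty .$$
So $(f,W)$ is a model.

On the set $\{t=0,\ 0<x_1<1,\ |y|^2<x_1^\mu\}$ we have $\partial_tW\ge(M_0-2)\phi'(0)x_1^{\beta-1}$. Lemma 4 shows that the integral of $\lambda^q$ over this set is at least
$$c\int_0^1x_1^{q(\beta-1)+D-2}\,dx_1=\infty.\qquad\square$$

## 3. Sharpness of the Exponent (A Singular Flux)

We work in the closed half-plane $\mathbb H=\{x+it:t\ge0\}$.

**Definition 3.** A smooth diffeomorphism $V+iU$ of $\mathbb H$ is *orthogonal with coefficient* $f>0$ if $\nabla V=f\,(U_t,-U_x)$.

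Such an $f$ exists exactly when the map preserves orientation and $\nabla V\perp\nabla U$. The relation implies $\operatorname{div}(f\nabla U)=0$. It is preserved when $V$, $U$ and $f$ are composed with a holomorphic map.

We shall compose infinitely many orthogonal maps, each acting only where the preceding composition is holomorphic. This keeps the contrast bounded. We continue only over intervals where the flux has already concentrated, which keeps the Sobolev norm finite.

### 3.1. The basic map.

Let
$$\Lambda>0,\qquad0<\tau\le1/8,\qquad\Lambda\sinh4\pi\tau\le\pi/6.\tag{3.1}$$
Define $\gamma>0$ and an entire function $\psi$ by
$$e^{3\gamma}=\int_0^1e^{\Lambda\cos2\pi s}\,ds,\qquad\psi(\zeta)=\int_0^\zeta e^{\Lambda\cos2\pi s-3\gamma}\,ds .$$
If $E$ is a finite union of intervals of a uniform grid, let $E^\circ$ be the union of those intervals of $E$ whose two neighbours also lie in $E$.

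**Lemma 6.** *There are $K$ and $C$, depending only on $\Lambda,\tau$, with the following property. For every finite union $E$ of intervals $[j,j+1]$, $j\in\mathbb Z$, there is an orthogonal map $T_E$ with coefficient $f_E$ such that:*

1. *$T_E$ maps each square $[j,j+1]\times[0,1]$ onto itself and is the identity outside $E\times[0,1]$;*
2. *$T_E^{-1}=\psi$ on $E^\circ\times[0,\tau]$;*
3. *$K^{-1}\le f_E\le K$ and $|\nabla f_E|\le C$.*

*For $\tau=1/8$ one can arrange that $K\to1$ as $\Lambda\to0$.*

*Proof.* We first build a periodic map. The function $\psi$ is odd, real on $\mathbb R$, and satisfies $\psi(\zeta+1)=\psi(\zeta)+1$. By (3.1), $|\arg\psi'|\le\pi/6$ in the strip $0\le\operatorname{Im}\zeta\le2\tau$. So $\psi$ maps this strip injectively onto a region $0\le t\le h(x)$, where $h$ is positive, even and $1$-periodic, with $|h'|\le1/\sqrt3$. On the line $\operatorname{Re}\zeta=1/2$ we have $0<\psi'\le1$. Hence $h(1/2)\le1/4$ and $h<1$.

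Write $\psi^{-1}=V_0+iU_0$. Then $\partial_xV_0>0$ and $|\partial_tV_0|\le\partial_xV_0/\sqrt3$. Thus $V_0$ has positive derivative along each graph $t=sh(x)$, $0\le s\le1$.

Choose $s_0<1$ with $\{U_0\le\tau\}\subset\{t<s_0h(x)\}$. Let $\chi_1$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,s_0]$ and supported in $[0,1)$. Put
$$V=\chi_1(t/h(x))\,V_0+\big(1-\chi_1(t/h(x))\big)\,x .$$
The cutoff is constant on each of the graphs, so $V$ also has positive derivative along them. In particular $\nabla V\ne0$. Moreover, $V=x$ for $t\ge1$, $V_t=0$ for $t=0$, and
$$V(-x,t)=-V(x,t),\qquad V(1-x,t)=1-V(x,t).$$
It follows that $\{V=j/2\}=\{x=j/2\}$ for all $j\in\mathbb Z$.

The field $\nabla V/|\nabla V|^2$ is bounded and tangent to $\partial\mathbb H$. Its trajectories are therefore complete, and $V$ increases along them with unit speed. Each trajectory crosses each line $x=j/2$ exactly once. By uniqueness, it is symmetric about these lines.

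Choose a smooth $\eta$ with $\eta'>0$, $\eta(t)=U_0(0,t)$ for $t\le s_0h(0)$, and $\eta(t)=t$ for $t\ge1$. This is possible because $h<1$ and $U_0\le1/4$. Let $U$ be constant on the trajectories, with $U(0,t)=\eta(t)$. Then $U$ is even and $1$-periodic in $x$, and $T=V+iU$ is an orthogonal diffeomorphism. It is the identity for $t\ge1$ and preserves the lines $x=j$. The level lines of $U_0$ in $\{U_0\le\tau\}$ are trajectories, so $T^{-1}=\psi$ on $\mathbb R\times[0,\tau]$.

Next we join the identity to $T$ across the strip $0\le x\le1$. On $x=1$ we have $U_x=0$ and $U_t=\eta'>0$. Let $\chi_2(x)$ be a cutoff with values in $[0,1]$, equal to $1$ near $x=1$, vanishing near $x=0$, and supported where $U_t>0$ for all $t$. Put
$$\tilde U=\chi_2U+(1-\chi_2)t .$$
Then $\tilde U_t>0$. The gradient lines of $\tilde U$ are graphs over $t\ge0$, and the two sides of the strip are among them. Let $\tilde V$ be constant on these lines and equal to $x$ at $t=1$. Then $\tilde V+i\tilde U$ is an orthogonal diffeomorphism of the strip. It is the identity near $x=0$ and for $t\ge1$, and it equals $T$ near $x=1$. Its mirror image joins $T$ back to the identity.

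On each component of $E$ of length at least $3$, use these transitions over the two end intervals and use $T$ between them. Elsewhere use the identity. Properties 1 and 2 follow. Property 3 holds because only three smooth patterns occur.

Finally, let $\tau=1/8$ and $\Lambda\to0$. Then $\psi$ tends to the identity and $h$ tends to $1/4$, with all derivatives. We may fix $s_0=3/4$, $\chi_1$ and $\chi_2$, and take
$$\eta(t)=t+\chi_1(t/h(0))\,(U_0(0,t)-t).$$
By smooth dependence of trajectories on the field, all three patterns tend to the identity in $C^1$. Hence $K\to1$. □

### 3.2. The iteration.

**Lemma 7.** *Assume* (3.1), *and let $K$ be as in Lemma 6. Let $1\le p<2$, and let $m$ be an integer with*
$$m\ge\max\{16,\ 1/\tau,\ 10\Lambda/\gamma\},\qquad m^{p-1}<e^{\gamma(2-p)}.\tag{3.2}$$
*Then there is a plane model $(f,W)$ with $K^{-1}\le f\le K$ and*
$$-\int_{\mathbb H} f\nabla W\cdot\nabla\varphi=\int_{\mathbb R}\varphi\,d\nu\qquad\text{for }\varphi\in C_c^\infty(B_3),\tag{3.3}$$
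*where the positive measure $\nu$ charges a compact subset of $[0,1]$ of length zero.*

*Proof.* A *cell of generation* $k\ge1$ is an $m$-adic interval $I\subset[0,1]$ of length $m^{-k}$. Write its left end as $\sum_{j=1}^kd_jm^{-j}$ with digits $0\le d_j<m$, and put
$$\hat I=I\times[0,m^{-k}],\qquad S(I)=\Lambda\sum_{j=2}^k\cos(2\pi d_j/m).$$
Call $I$ *bad* if $S(I)>S_0+\gamma(k-1)$, where $S_0>0$ is to be chosen. Under Lebesgue measure the cosines are independent and have mean zero. By Hoeffding's inequality, the bad cells of generation $l+1$, $l\ge1$, have total length at most
$$\exp\Big(-\frac{(S_0+\gamma l)^2}{2l\Lambda^2}\Big)\le e^{-S_0\gamma/\Lambda^2}\,e^{-l\gamma^2/(2\Lambda^2)}.$$
Fix $S_0$ so large that the lengths of all bad cells sum to at most $1/20$.

Let $E_1=[0,1]$. Let $E_{k+1}$ be the union of the cells of generation $k+1$ that lie in $E_k^\circ$ and are not bad. Here $E_k^\circ$ refers to the grid of generation $k$.

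Passing from $E_k$ to $E_k^\circ$ enlarges the complement by a distance at most $m^{-k}$, and $\sum_{k\ge i}m^{-k}\le2m^{-i}$. Thus every point of $[0,1]\setminus E_k$ lies within $2|I|$ of a bad cell $I$, or within $2/m$ of $\{0,1\}$. Consequently
$$|E_k|\ge1-\frac5{20}-\frac4m\ge\frac12.\tag{3.4}$$

Put $T_k(z)=m^{-k}T_{m^kE_k}(m^kz)$, and denote its coefficient by $f_k$. Define
$$\Phi_k=T_k\circ\dots\circ T_1=V_k+iU_k,\qquad\Psi_k=\Phi_k^{-1},$$
and let $\Phi_0=\Psi_0$ be the identity. We claim that, for every cell $I\subset E_{k+1}$ of generation $k+1$, the map $\Psi_k$ is holomorphic on $\hat I$ and
$$|\Psi_k'|\le e^{S(I)-2\gamma k}\le e^{S_0-\gamma k}\quad\text{on }\hat I.\tag{3.5}$$

This is clear for $k=0$. For $k\ge1$ we have $I\subset E_k^\circ$ and $1/m\le\tau$, so $T_k^{-1}(\zeta)=m^{-k}\psi(m^k\zeta)$ on $\hat I$. This map sends $\hat I$ into the square over the parent of $I$. Modulo integers, $m^k\zeta$ lies within $\sqrt2/m$ of $d_{k+1}/m$. Hence
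$$\log|\psi'(m^k\zeta)|\le\Lambda\cos\frac{2\pi d_{k+1}}m+\frac{10\Lambda}m-3\gamma\le\Lambda\cos\frac{2\pi d_{k+1}}m-2\gamma .$$
The claim follows by induction from $\Psi_k=\Psi_{k-1}\circ T_k^{-1}$, since $I$ is not bad.

Let $\hat E_{k+1}=E_{k+1}\times[0,m^{-k-1}]$. Outside $\Psi_k(\hat E_{k+1})$ we have $\Phi_{k+1}=\Phi_k$. Inside this set, $\Phi_k$ is holomorphic. By induction each $\Phi_k$ is therefore orthogonal, and the coefficients $F_k$ satisfy
$$F_{k+1}=F_k+(f_{k+1}-1)\circ\Phi_k .$$
The last term is supported where $F_k=1$, so $K^{-1}\le F_k\le K$ for all $k$. Changing variables and using (3.5), we obtain
$$\int_{\mathbb H}|\nabla(F_{k+1}-F_k)|^p=\int_{\hat E_{k+1}}|\nabla f_{k+1}|^p\,|\Psi_k'|^{2-p}\le C\big(m^{p-1}e^{-\gamma(2-p)}\big)^k.$$
All the functions $F_k-1$ are supported in $[0,1]^2$. By (3.2), they converge in $W^{1,p}(\mathbb H)$. Call the limit $f-1$.

Since $|\Phi_{k+1}-\Phi_k|\le2m^{-k-1}$, the maps $\Phi_k$ converge uniformly to a map $V_\infty+iW$. Each $\Phi_k$ preserves $[0,1]^2$ and is the identity outside it. Also $F_k|\nabla U_k|^2=\det D\Phi_k$. Hence $U_k\rightharpoonup W$ in $H^1(B_3^+)$.

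Let $\nu_k=dV_k(\cdot,0)$. These positive measures converge weakly to $\nu=dV_\infty(\cdot,0)$. Integration by parts gives (3.3) for $(F_k,U_k,\nu_k)$, and we pass to the limit. In particular $\operatorname{div}(f\nabla W)=0$, and $(f,W)$ is a model.

Finally, the compact sets $\Sigma_k=\Psi_k(E_{k+1})$ decrease, because $T_k^{-1}(E_{k+1})\subset E_k$. By (3.5), $|\Sigma_k|\le e^{S_0-\gamma k}$. For $j\ge k$, (3.4) gives
$$\nu_j(\Sigma_k)\ge\nu_j(\Sigma_j)=|E_{j+1}|\ge\tfrac12 .$$
As $\Sigma_k$ is compact, $\nu(\Sigma_k)\ge1/2$. Thus $\bigcap_k\Sigma_k$ has length zero and $\nu$-measure at least $1/2$. □

*Proof of Theorem 2 for $p<2$.* Take a large integer $\Lambda$, and put $m=\Lambda^2$ and $\tau=1/m$. Since $\cos2\pi s\ge1/2$ on a third of $[0,1]$, we have $3\gamma\ge\Lambda/2-\log3$. So (3.1) and (3.2) hold for large $\Lambda$.

If $n\ge3$, extend the model of Lemma 7 so that it is constant in $y\in\mathbb R^{n-2}$. By Lemma 4, the flux for the coefficient (2.1) dominates $c\,\nu\otimes dy$ on $B_2'$. It therefore charges a compact set of zero surface measure. □

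## 4. The Critical Contrast and the Control Problem

### 4.1. Scalar coefficients in the plane.

Let $n=2$, $A=FI$ and $a_0=F$. Define $K_*(p)$ as the supremum of those $K\ge1$ for which $\lambda\in L^2(\Gamma)$ whenever
$$F\in W^{1,p}(\Omega),\qquad1\le F\le K,\qquad L\in L^2(\Omega),\qquad Z\in H^2(\Omega).$$

**Theorem 3.** *We have $K_*(p)=\infty$ for $p\ge2$, and*
$$\cot^2\frac{\pi(3-p)}8\le K_*(p)\le3+2\sqrt2\qquad\text{for }1<p<2.\tag{4.1}$$
*The lower bound gives the exact limit at both ends:*
$$\lim_{p\downarrow1}K_*(p)=1,\qquad\lim_{p\uparrow2}K_*(p)=3+2\sqrt2 .$$

*Proof.* The case $p\ge2$ is contained in Theorem 1.

For the lower bound we use the theorem of Piccinini and Spagnolo [17]: solutions of $\operatorname{div}(F\nabla h)=0$ in the plane, with $1\le F\le K$, satisfy interior Hölder estimates with exponent $\alpha_K$. Equivalently, on concentric discs,
$$\int_{B_r}|\nabla h|^2\le C(r/R)^{2\alpha_K}\int_{B_R}|\nabla h|^2\qquad(r\le R).$$
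Use conformal charts in Section 1.2, and extend $w$ oddly and $F$ evenly. Then $\operatorname{div}(F\nabla w)=\operatorname{div}H$, where $H\in L^s$ for all finite $s$. Comparison with the homogeneous solution gives, for every $0<\alpha<\alpha_K$,
$$\int_{B_r}|\nabla w|^2\le C(r/R)^{2\alpha_K}\int_{B_R}|\nabla w|^2+CR^{2\alpha}.$$
Campanato's iteration lemma [8, Chapter III, Lemma 2.1] bounds the left side by $Cr^{2\alpha}$. Poincaré's inequality then gives $\|w\|_r\le Cr^\alpha$. By Lemmas 3 and 1, $\lambda\in L^2$ provided $\alpha_K>(3-p)/2$. This is the lower bound in (4.1).

If $K>3+2\sqrt2=\cot^2(\pi/8)$, then $\alpha_K<1/2$. Apply Lemma 5 with $\beta=1/2$. The pair $f=\sigma(\vartheta)$, $W=r^\alpha\phi(\vartheta)$ is a model for every $p<2$. Lemma 4 gives $\lambda\ge cx^{\alpha-1}$ on $(0,1)$, so $\lambda\notin L^2$. This proves the upper bound and the limit at $p=2$.

Finally, let $K_0>1$. Take $\tau=1/8$ and $\Lambda$ so small that (3.1) holds and $K^2<K_0$ in Lemma 6. Choose $m$ large and then $p>1$ close to $1$, so that (3.2) holds. Lemmas 7 and 4 give a coefficient $K^{-1}\le F\le K$ whose flux has a singular part. Replacing $F$ by $KF$ leaves the state unchanged, since $L=0$. Hence $K_*(p)\le K_0$. As $K_*$ is nondecreasing, the limit at $p=1$ follows. □

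We do not determine the exact value of $K_*(p)$ for $1<p<2$.

### 4.2. Optimal control.

Let $n\ge2$. Fix $L\in L^n(\Omega)$, a Lipschitz uniformly elliptic matrix $Q$, and a function $b_0$ bounded between positive constants. For a control $e=[F,Z]$ put $A=FQ$ and $a_0=Fb_0$.

Let $0<F_{\min}\le F_{\max}$, and let $\mathcal Z_{ad}$ be a bounded closed convex subset of $W^{2,n}(\Omega)$. We assume that
$$\mathcal U_{ad}=\{F:F_{\min}\le F\le F_{\max},\ \|F\|_{W^{1,p}}\le c_1\}\times\mathcal Z_{ad}$$
is nonempty. For $z_d\in L^2(\Gamma)$ and $N>0$, the cost of [15, (4.3)] is
$$\mathcal I(e)=\int_\Gamma(\lambda(e)-z_d)^2+N\int_{\partial\Omega}Z^2 .$$
We set $\mathcal I(e)=\infty$ if $\lambda(e)\notin L^2(\Gamma)$.

**Theorem 4.** *If $p\ge\min\{n,3\}$, then $\mathcal I$ is bounded on $\mathcal U_{ad}$ and attains its minimum. If $1\le p<\min\{n,3\}$ and* ((H2), 1°) *holds, there are data for which $\mathcal I$ is infinite at an admissible control and unbounded on the smooth admissible controls.*

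*Proof.* Suppose that $F_j\to F$ almost everywhere within the given bounds, and $Z_j\to Z$ in $H^1$. Test the two state inequalities with $u+Z_j-Z$ and $u_j+Z-Z_j$. This gives
$$\|u_j-u\|_{H^1}\le C\|Z_j-Z\|_{H^1}+C\big\|(F_j-F)(|\nabla u|+|u|)\big\|_{L^2}\to0 .$$
Hence $\lambda_j\to\lambda$ in distributions.

For $p\ge\min\{n,3\}$, Theorem 1 bounds the fluxes in $L^2$, and so bounds $\mathcal I$. A minimizing sequence has a subsequence converging as above to an admissible control. Its fluxes converge weakly in $L^2$, so the limit is optimal by lower semicontinuity.

For $p<\min\{n,3\}$, take the data (H2) and the coefficient $F$ of Theorem 2 with $q=2$. Choose $F_{\min}=K^{-1}$, $F_{\max}=K$ and $c_1>\|F\|_{W^{1,p}}$. Then $\mathcal I([F,1])=\infty$. Reflection and mollification give smooth admissible $F_j$ converging to $F$ in $W^{1,p}$ and almost everywhere. If their costs were bounded, the limiting flux would belong to $L^2$, a contradiction. □

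**Remark 1.** For $n\le3$, functions in $H^2(\partial\Omega)$ have a bounded linear extension to $W^{2,n}(\Omega)$. So the case $n=p=2$ shows that the cost in [15] is finite and bounded on the admissible set used there. That set also requires $F$ to be continuous, a condition which is not preserved under weak $H^1$ limits. Our existence assertion concerns the closed set obtained by dropping it.

**Remark 2.** The $H^2$ regularity invoked after [15, (4.6)] can fail. Near an interior point of a plane domain, use polar coordinates and put
$$\ell=\log(1/r),\qquad F=\exp\Big(\frac{2\cos2\vartheta}{\ell}\Big),\qquad v=r\Big(\ell\cos\vartheta-\frac14\cos3\vartheta\Big).$$
Then $F$ is continuous and belongs to $H^1$ near the origin. Direct calculation gives
$$\Delta v=\frac{2(\cos3\vartheta-\cos\vartheta)}r\notin L^2,\qquad\operatorname{div}(F\nabla v)=O\Big(\frac1{r\ell}\Big)\in L^2 .$$
Extend $F$ smoothly and positively, and let $u=1+\chi v$, where $\chi$ is a cutoff equal to $1$ near the origin and with small support. Then $u$ solves (1.1) with $A=FI$, $a_0=F$, $Z=1$ and some $L\in L^2(\Omega)$, but $u\notin H^2(\Omega)$.
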